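# DE-POISSONIZATION TO ALL ORDERS FOR THE LOCAL FLUCTUATIONS OF COMPOUND EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Let boundaries be prescribed for the compound empirical process of $n$ i.i.d. observations on countably many $d$-dimensional rectangles, each of probability at most $\theta$. Let $\Phi>0$ be the crossing probability for the compound Poisson process, and put $L=d\log n+\log(1/\Phi)$ and $\varepsilon=\theta L+L^2/n$. For small $\varepsilon$ we show that the empirical crossing probability equals $\Phi$ up to a relative error $O(\varepsilon)$. The Poisson–Charlier expansion reduces this error to $O(\varepsilon^k)$ for every fixed $k$. Nothing is assumed about the law of the jumps, the boundaries or the overlap of the rectangles. These results follow from an inequality for unions of local events that are monotone in each observation. For $p\ge n$ windows and $(\log p)/n\le\theta\le c/\log p$, the worst error of the Poisson approximation has the exact order $\theta\log p$. An application to simultaneous bands for regression estimators is given.

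*AMS subject classification:* 60G55, 60E15, 62G08.
*Key words and phrases:* Compound empirical process, de-Poissonization, boundary crossing, relative error, regression estimation.

## 1. Introduction

Einmahl and Ruymgaart (1986), following Ruymgaart and Wellner (1984), study the compound empirical process through the compound Poisson process, whose increments are independent. Their link is an inequality: inside one rectangle of probability at most $1/2$, a large fluctuation is at most twice as likely for the first process as for the second. The statistics to which they apply it, such as the uniform error of a regression estimator, involve many small windows that together cover the sample space. On the union of these windows the two models are almost singular, since the Poisson sample size is rarely $n$. We ask how accurately the Poisson model nevertheless gives the distribution of such a statistic.

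For a single window of probability $\theta$ the total variation error is $O(\theta)$, by Prokhorov (1953). Zaitsev (1984) and Götze and Zaitsev (2021, Theorem 2) obtain this order for distribution functions and polyhedra, without assuming identical distributions. They require the whole summand to vanish with probability $1-\theta$, so the union of the windows must be small. Presman (1973) treats arbitrary laws at the rate $n^{-1/3}$, after a shift and with a constant depending on the dimension. Gaussian approximation allows very many windows (Chernozhukov, Chetverikov, Kato and Koike, 2026), but it needs moment conditions and is limited by lattice effects. De-Poissonization of integral functionals is developed in Giné, Mason and Zaitsev (2003). Complete expansions are given by Jacquet and Szpankowski (1998), under growth conditions in the complex plane that must be checked in each problem.

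The closest work in method is Kane's (2014) bound for the average sensitivity of an intersection of half-spaces; see also O'Donnell, Servedio and Tan (2018). It uses only monotonicity in each variable. Transferred to samples, it corresponds to the case $r=1$ of Theorem 2.1 below, which gives an error of order $(\theta L)^{1/2}$. Here $L$ is a logarithmic measure of the number of windows.

Section 2 bounds the differences of every order, with respect to the sample size, of the probability of a union of local monotone events. The proof enlarges an event by making a small fraction of the observations optional. This is a discrete counterpart of the outward displacement of faces in Nazarov (2003), arranged so that it can be repeated on faces of faces. Section 3 derives the order $\theta L$, shows that it is sharp, and gives an expansion with relative remainder. We know of no earlier result of either kind for arbitrarily overlapping windows and arbitrary jumps. Section 4 treats the compound process and regression estimators.

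The individual windows must be small, as the total count shows. We do not know whether monotonicity can be dropped.

## 2. Assumptions and basic inequality

Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $\mu$ on a standard Borel space, and put $\eta_m=\sum_{i\le m}\delta_{\xi_i}$. A *configuration* is a finite counting measure $\eta$, and $\eta|_S$ is its restriction to $S$. An *event* is a measurable set of configurations.

Call an event $H$ *signed monotone*, with disjoint measurable *sign sets* $S^+,S^-$, if for every $\eta$

$$1_H(\eta+\delta_z)\ge 1_H(\eta)\quad(z\notin S^-),\qquad 1_H(\eta+\delta_z)\le 1_H(\eta)\quad(z\notin S^+).\tag{2.1}$$

Such an event depends only on the points in its *window* $S=S^+\cup S^-$. The main example is

$$H=\Big\{\eta:\int\psi\,d\eta>x\Big\},\qquad S^\pm=\{\pm\psi>0\},\tag{2.2}$$

for any measurable real function $\psi$. Every increasing or decreasing event determined by $\eta|_S$ is another example.

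Throughout, $B=\bigcup_jB_j$ is a finite or countable union of signed monotone events, whose windows satisfy

$$\mu(S_j)\le\theta\quad\text{for all }j.\tag{2.3}$$

Let $\Pi(m)$ be the largest number of subsets that the class of all the sets $S_j^+,S_j^-$ cuts out of $m$ points. Then $\Pi(m+m')\le\Pi(m)\Pi(m')$, and $\Pi\le 2p$ if there are $p$ events. With $\nu(\lambda)$ a Poisson$(\lambda)$ variable independent of the sample, define

$$\varphi(m)=P(\eta_m\in B),\qquad \Phi(\lambda)=E\varphi(\nu(\lambda)),\qquad \Delta\varphi(m)=\varphi(m+1)-\varphi(m).\tag{2.4}$$

The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

**Assumption 2.1:** The integer $n\ge2$ and the number $L$ satisfy $\log(n\Pi(n))\le L\le n\theta$.

Since $\theta$ is only an upper bound in (2.3), the second inequality can always be arranged by replacing $\theta$ with $\theta+L/n$.

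**Theorem 2.1:** *Smoothness inequality. Under Assumption 2.1, for every integer $r\ge1$ with $r^2\theta L\le c$,*

$$|\Delta^r\varphi(n)|\le\big(Cr^2\sqrt{\theta L/n}\,\big)^r\big(\Phi(n)+e^{-L}\big).\tag{2.5}$$

*Proof:* Put $W=C_0r(n\theta L)^{1/2}$, with a large absolute constant $C_0$ fixed in Step 1. Since $\log2\le L\le n\theta$, a sufficiently small $c$ ensures

$$2r\le W\le n^{1/2}/20,\qquad rn\theta\le W^2,\qquad r\theta\le1/2.\tag{2.6}$$

*Step 1. Regular samples.* Let $\mathcal D$ consist of the unions of at most $r$ windows, and of the sets obtained by removing fewer than $r$ windows from a sign set. Its members have probability at most $r\theta$. For $n\le m\le n+r$ its growth function satisfies

$$\Pi_{\mathcal D}(2m)\le2(r+1)\Pi(4n)^{2r}\le e^{CrL}.$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They imply that, outside an event of probability at most $8\Pi_{\mathcal D}(2m)e^{-x}$,

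$$|\eta_m(D)-m\mu(D)|\le2(xm\mu(D))^{1/2}+4x\quad\text{for all }D\in\mathcal D.$$

Let $G$ be the set of configurations with $|\eta(D)-n\mu(D)|\le W$ for all $D\in\mathcal D$. Taking $x=CrL$ and then $C_0$ large, we obtain

$$P(\eta_m\notin G)\le e^{-2rL}\le n^{-r}e^{-L},\qquad n\le m\le n+r.\tag{2.7}$$

*Step 2. Cells and their faces.* A *cell* $K$ is specified by three objects:

- a measurable *frozen set* $Z$;
- an event $A$ depending only on $\eta|_Z$;
- a list $H_1,H_2,\ldots$ of *forbidden* signed monotone events, where the pair $(T_k^+,T_k^-)$ of sign sets of $H_k$ is one of the pairs $(S_j^+,S_j^-)$.

We put $T_k=T_k^+\cup T_k^-$ and also write $K$ for the event $A\setminus\bigcup_kH_k$. The root cell is $K_0=B^c$, with $Z=\emptyset$, no condition $A$, and the list $(B_j)$.

For $z\in T_k\setminus Z$ put

$$(\eta^{\rm in},\eta^{\rm out})=\begin{cases}(\eta,\ \eta+\delta_z),&z\in T_k^+,\\ (\eta+\delta_z,\ \eta),&z\in T_k^-.\end{cases}$$

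The *face* $K_{k,z}$ is the cell with frozen set $Z\cup T_k$ and with $A$ replaced by $A\cap\{\eta^{\rm out}\in H_k\}$. Its forbidden events are $\{\eta^{\rm out}\in H_l\}$ for $l<k$, followed by $\{\eta^{\rm in}\in H_l\}$ for all $l$. For $z\notin T_k\setminus Z$, all terms involving $K_{k,z}$ are read as zero.

Let $z\notin Z$. Then $\eta\in K_{k,z}$ means that exactly one of $\eta$ and $\eta+\delta_z$ belongs to $K$, and that $H_k$ is the first forbidden event containing the other. Hence

$$1_K(\eta+\delta_z)-1_K(\eta)=\sum_k\big(1_{T_k^-}(z)-1_{T_k^+}(z)\big)1_{K_{k,z}}(\eta),\tag{2.8}$$

with at most one nonzero term on the right.

Taking faces $i\le r$ times, starting from $K_0$, produces cells $K_{\mathbf k,\mathbf z}$ indexed by $\mathbf k=(k_1,\ldots,k_i)$ and $\mathbf z=(z_1,\ldots,z_i)$. Their frozen sets belong to $\mathcal D$. By (2.8) and induction,

$$\sum_{\mathbf k}1_{K_{\mathbf k,\mathbf z}}(\eta)\le2^i\quad\text{for all }\eta,\mathbf z.\tag{2.9}$$

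The *regular face* $K^*_{k,z}$ is obtained from $K_{k,z}$ by adding to its event $A$ the two conditions

$$|\eta(D^\pm)-n\mu(D^\pm)|\le W,\qquad D^\pm=T_k^\pm\setminus Z.\tag{2.10}$$

These depend only on the points in the new frozen set. Taking regular faces repeatedly defines cells $K^*_{\mathbf k,\mathbf z}$, and

$$K_{\mathbf k,\mathbf z}\cap G\subset K^*_{\mathbf k,\mathbf z}.\tag{2.11}$$

*Step 3. Optional points.* For a cell $K$ and configurations $\sigma,\omega$, define

$$f_K(\sigma,\omega)=1_A(\sigma)\prod_l\big(1-1_{H_l}(\sigma+\omega|_{T_l^-})\big).$$

By (2.1),

$$1_{H_l}(\sigma+\omega|_{T_l^-})=\min_{\omega''\le\omega}1_{H_l}(\sigma+\omega''),\tag{2.12}$$

where the minimum is over subconfigurations. Thus each forbidden event may be avoided by its own selection from the optional points $\omega$.

For $0\le b\le1/W$ let $\sigma$ and $\omega$ be independent Poisson processes with intensities

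$$n(1-b1_{Z^c})\mu\quad\text{and}\quad 2bn1_{Z^c}\mu,$$

and put $M_b(K)=Ef_K(\sigma,\omega)$. In particular $M_0(K_0)=1-\Phi(n)$. We claim that

$$\frac{d}{db}M_b(K)\ge e^{-4}n\sum_k\int M_b(K^*_{k,z})\,\mu(dz).\tag{2.13}$$

For a bounded function $f$ of a Poisson process $\zeta$ with finite intensity $\rho+b\rho'$, the Margulis–Russo formula states that $\frac d{db}Ef(\zeta)=\int E[f(\zeta+\delta_z)-f(\zeta)]\,\rho'(dz)$; see Last and Penrose (2017, Chapter 19). Therefore

$$\frac{d}{db}M_b(K)=n\int_{Z^c}E\big[2f_K(\sigma,\omega+\delta_z)-f_K(\sigma+\delta_z,\omega)-f_K(\sigma,\omega)\big]\mu(dz).$$

By (2.12), $f_K(\sigma,\omega+\delta_z)$ is at least as large as each of the other two values. The expression in brackets is thus at least $|f_K(\sigma+\delta_z,\omega)-f_K(\sigma,\omega)|$.

For fixed $\omega$, the function $f_K(\cdot,\omega)$ is the indicator of a cell $K^\omega$ with forbidden events $\{\sigma:\sigma+\omega|_{T_l^-}\in H_l\}$. Applying (2.8) to this cell gives

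$$\frac{d}{db}M_b(K)\ge n\sum_k\int P\big(\sigma\in(K^\omega)_{k,z}\big)\,\mu(dz).\tag{2.14}$$

Fix $k$ and $z\in T_k\setminus Z$, and set

$$\sigma'=\sigma+\omega|_{T_k^-},\qquad\omega'=\omega|_{T_k^c}.$$

Then

$$1\{\sigma\in(K^\omega)_{k,z}\}\ge f_{K^*_{k,z}}(\sigma',\omega').\tag{2.15}$$

To check this, suppose that the right side is 1. Then $\sigma\in A$, because $\omega$ has no points in $Z$. Also $\sigma^{\rm out}+\omega|_{T_k^-}=(\sigma')^{\rm out}\in H_k$. Finally, each forbidden event of $K_{k,z}$ is avoided by a configuration $\sigma'+\omega'|_{T_l^-}$, which has the form $\sigma+\omega''$ with $\omega''\le\omega$. By (2.12) it is then avoided by $\sigma+\omega|_{T_l^-}$. These are the conditions on the left of (2.15).

The processes $\sigma'$ and $\omega'$ are independent and Poisson. Their intensities are those defining $M_b(K^*_{k,z})$, except that $\sigma'$ has intensity $(1\mp b)n\mu$ instead of $n\mu$ on $D^\pm$. Write $N^\pm=\sigma'(D^\pm)$ and $\lambda^\pm=n\mu(D^\pm)$. The density of their law with respect to the law defining $M_b(K^*_{k,z})$ is

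$$(1-b)^{N^+}e^{b\lambda^+}(1+b)^{N^-}e^{-b\lambda^-}.$$

Under (2.10) its logarithm is at least

$$-b|N^+-\lambda^+|-b|N^--\lambda^-|-b^2(N^++N^-)\ge-2-\frac{n\theta+2W}{W^2}\ge-4.$$

Together with (2.14) and (2.15), this proves (2.13).

In particular, $M_b$ is nondecreasing in $b$ for every cell. Let $b_i=(1-i/(2r))/W$ for $0\le i\le r$. Integrating (2.13) over $[b_i,b_{i-1}]$ yields

$$\sum_k\int M_{b_i}(K^*_{k,z})\,\mu(dz)\le\frac{2e^4rW}{n}\big(M_{b_{i-1}}(K)-M_{b_i}(K)\big).$$

For the root cell the last difference is at most $1-M_0(K_0)=\Phi(n)$. For the other cells we bound it by $M_{b_{i-1}}(K)$. By induction,

$$\sum_{\mathbf k}\int M_{b_i}(K^*_{\mathbf k,\mathbf z})\,\mu^{i}(d\mathbf z)\le\Big(\frac{2e^4rW}{n}\Big)^i\Phi(n),\qquad1\le i\le r.\tag{2.16}$$

*Step 4. Return to a fixed sample size.* Let $K$ be a cell with $Z\in\mathcal D$. For $n\le m\le n+r$ and $1/(2W)\le b\le1/W$ we show that

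$$P(\eta_m\in K\cap G)\le CM_b(K).\tag{2.17}$$

Put $\Lambda=n\mu(Z^c)\ge n/2$, and let $a\ge0$ be an integer with $|a-n\mu(Z)|\le W$. By (2.6),

$$|m-a-\Lambda|\le2W\le n^{1/2},\qquad b\Lambda\ge5n^{1/2}.$$

The counts $\sigma(Z^c)$ and $(\sigma+\omega)(Z^c)$ are Poisson with means $(1-b)\Lambda$ and $(1+b)\Lambda$. By Chebyshev's inequality the event

$$\sigma(Z^c)\le m-a\le(\sigma+\omega)(Z^c)$$

has probability at least $1/2$. It is independent of $\sigma(Z)$.

On this event, and given $\sigma(Z)=a$, add randomly chosen points of $\omega$ to $\sigma$ until there are $m$ points. Conditionally on the counts, the result is distributed as $\eta_m$ given $\eta_m(Z)=a$. If it belongs to $K$, then $f_K(\sigma,\omega)=1$ by (2.12). Summing over the values of $a$ under consideration,

$$M_b(K)\ge\tfrac12\sum_aP(\sigma(Z)=a)\,P(\eta_m\in K\mid\eta_m(Z)=a).$$

Since $\Lambda\ge n/2$ and $|m-n|\le n^{1/2}$, Stirling's formula gives

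$$P(\eta_m(Z)=a)=P(\sigma(Z)=a)\frac{P(\nu(\Lambda)=m-a)}{P(\nu(n)=m)}\le CP(\sigma(Z)=a).$$

This proves (2.17). Combining it with (2.11) and (2.16), we find

$$\sum_{\mathbf k}\int P(\eta_m\in K_{\mathbf k,\mathbf z}\cap G)\,\mu^i(d\mathbf z)\le\Big(\frac{CrW}{n}\Big)^i\Phi(n),\qquad1\le i\le r.\tag{2.18}$$

*Step 5. Expansion of the difference.* On bounded functions of configurations define the commuting operators

$$\mathsf Df(\eta)=\int\big(f(\eta+\delta_z)-f(\eta)\big)\mu(dz),\qquad \mathsf P_gf(\eta)=\int g(z)f(\eta+\delta_z)\,\mu(dz).$$

Then $\Delta^r\varphi(n)=-E\,\mathsf D^r1_{K_0}(\eta_n)$. For $\mu(Z)\le1/2$ let $g_Z=(1_Z-\mu(Z))/\mu(Z^c)$. This function has mean zero, $|g_Z|\le1$, and $g_Z+1_{Z^c}/\mu(Z^c)=1$. By (2.8), a cell with frozen set $Z$ satisfies

$$\mathsf D1_K=\mathsf P_{g_Z}1_K+\frac1{\mu(Z^c)}\sum_k\int\big(1_{T_k^-}(z)-1_{T_k^+}(z)\big)1_{K_{k,z}}\,\mu(dz).\tag{2.19}$$

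Apply (2.19) $r$ times, each time to the current cell; (2.9) justifies all interchanges. There are at most $2^r$ patterns of choices between its two terms. At the first application only the second term occurs, because $g_\emptyset=0$.

Consider a pattern that uses the second term $i\ge1$ times and the first $s=r-i$ times. Its contribution is bounded in absolute value by

$$2^i\sum_{\mathbf k}\int\Big|E\Big[1_{K_{\mathbf k,\mathbf z}}(\eta_m)\prod_{l=1}^sg_l(\xi_{n+l})\Big]\Big|\,\mu^i(d\mathbf z),\qquad m=n+s.\tag{2.20}$$

Here $g_l=g_{Z_l}$, with sets $Z_l\in\mathcal D$ determined by the pattern and by $\mathbf k$. By exchangeability we may replace the product by its average $U$ over all $s$-tuples of distinct observations among the first $m$. Always $|U|\le1$.

If $\eta_m\in G$, then by (2.6)

$$\Big|\int g_l\,d\eta_m\Big|\le2(W+r)\le4W,\qquad \int g_l^2\,d\eta_m\le\eta_m(Z_l)+4m\mu(Z_l)^2\le(4W)^2.$$

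It follows that $|\int\prod_{l\in\gamma}g_l\,d\eta_m|\le(4W)^{|\gamma|}$ for every nonempty $\gamma\subset\{1,\ldots,s\}$. The sum over distinct tuples equals

$$\sum_\pi\operatorname{sgn}(\pi)\prod_{\gamma\text{ cycle of }\pi}\int\prod_{l\in\gamma}g_l\,d\eta_m,$$

where $\pi$ runs through the permutations of $\{1,\ldots,s\}$. There are at least $n^s$ such tuples. Thus, when $\eta_m\in G$,

$$|U|\le s!\,(4W/n)^s\le(4rW/n)^s.$$

Using (2.18) on $G$, and (2.7) and (2.9) off $G$, we bound (2.20) by

$$(CrW/n)^r\Phi(n)+4^rn^{-r}e^{-L}.$$

Summing over the patterns and inserting the value of $W$ gives (2.5). Q.E.D.

## 3. Poisson approximation and expansions

The Poisson–Charlier coefficients are defined by

$$(1+x)^ne^{-nx}=\sum_{k\ge0}a_k(n)x^k.$$

Thus $a_0=1$, $a_1=0$, $a_2=-n/2$ and $a_3=n/3$. Put

$$\Phi_r(n)=\sum_{k<r}a_k(n)\,\Phi^{(k)}(n).\tag{3.1}$$

This quantity involves the Poisson model only. In particular $\Phi_2=\Phi$ and $\Phi_4=\Phi-\frac n2\Phi''+\frac n3\Phi'''$.

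**Theorem 3.1:** *Expansion. Under Assumption 2.1, for every integer $r\ge1$ with $r^2\theta L\le c$,*

$$|\varphi(n)-\Phi_r(n)|\le(Cr^3\theta L)^{r/2}\big(\Phi(n)+e^{-L}\big).\tag{3.2}$$

*Proof:* Write $w(x)=\exp(|x-n|/n^{1/2})$ and

$$\Omega=\sup_{\lambda>0}\frac{\Phi(\lambda)+e^{-L}}{w(\lambda)},$$

so that $e^{-L}\le\Omega\le2$. We first show that, with $\kappa_l=Cl^2(\theta L/n)^{1/2}$,

$$|\Delta^l\varphi(m)|\le\kappa_l^l\,\Omega\,w(m),\qquad m\ge0,\quad1\le l\le r.\tag{3.3}$$

For $n/2\le m\le2n$, Assumption 2.1 holds with $(m,4\theta,2L)$ in place of $(n,\theta,L)$, and Theorem 2.1 applies. For other $m$, note that $(r+1)L\le2r(n\theta L)^{1/2}\le n^{1/2}/2$. Hence $\Omega w(m)\ge e^{rL}\ge n^r$. Since $\kappa_l\ge2/n$, the trivial bound $|\Delta^l\varphi|\le2^l$ gives (3.3).

Next we bound $\Omega$. Differentiating the Poisson series gives $\Phi^{(k)}(\lambda)=E\Delta^k\varphi(\nu(\lambda))$. For $\lambda\le2n$ we have $Ew(\nu(\lambda))\le Cw(\lambda)$, so (3.3) gives $|\Phi'(\lambda)|\le C\kappa_1\Omega w(\lambda)$. Integrating from $n$, for small $c$ we get

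$$\Phi(\lambda)\le\Phi(n)+C(\theta L)^{1/2}\Omega w(\lambda)\le\Phi(n)+\tfrac12\Omega w(\lambda).$$

For $\lambda>2n$, the ratio defining $\Omega$ is at most $2\exp(-n^{1/2})\le e^{-L}$. Consequently

$$\Omega\le2\big(\Phi(n)+e^{-L}\big).\tag{3.4}$$

Let $h$ be the polynomial of degree less than $r$ that agrees with $\varphi$ at $n,\ldots,n+r-1$. We have $h(n)=(1+\Delta)^nh(0)$ and $E\Delta^kh(\nu(n))=\Delta^ke^{n\Delta}h(0)$. Since $\Delta^rh=0$, it follows that

$$h(n)=\sum_{k<r}a_k(n)E\Delta^kh(\nu(n)).$$

With $u=\varphi-h$, therefore,

$$\Phi_r(n)-\varphi(n)=\sum_{k<r}a_k(n)\,E\Delta^ku(\nu(n)).\tag{3.5}$$

Here $\Delta^ku(n)=0$ for $k<r$, and $\Delta^ru=\Delta^r\varphi$. Put $l=r-k$. Summing (3.3) $l$ times, forwards or backwards from $n$, gives

$$|\Delta^ku(m)|\le\frac{(|m-n|+l)^l}{l!}\,\kappa_r^r\,\Omega\,w(m).$$

Let $t=(l/n)^{1/2}\le1$. We use $x^l\le(l/t)^le^{tx}$ for $x\ge0$, together with $E\exp(2t|\nu(n)-n|)\le2e^{Cl}$. These yield

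$$E|\Delta^ku(\nu(n))|\le(Cn/l)^{l/2}\kappa_r^r\,\Omega.$$

For complex $x$ we have $|(1+x)e^{-x}|\le e^{|x|^2/2}$. Cauchy's estimate then gives $|a_k(n)|\le(en/k)^{k/2}$, read as 1 when $k=0$. As $k^kl^l\ge(r/2)^r$, each term in (3.5) is at most $(Cn/r)^{r/2}\kappa_r^r\Omega$ in absolute value. Now (3.4) gives (3.2). Q.E.D.

**Corollary 3.1:** *Relative error. Let (2.3) hold, and let $n\ge2$ and $\Phi(n)>0$. Take any $L\ge\log(n\Pi(n)/\Phi(n))$ and put $\varepsilon=\theta L+L^2/n$. Whenever $r^2\varepsilon\le c$,*

$$|\varphi(n)-\Phi_r(n)|\le(Cr^3\varepsilon)^{r/2}\,\Phi(n).\tag{3.6}$$

*In particular, if $\varepsilon\le c$, then*

$$\Big|\frac{\varphi(n)}{\Phi(n)}-1\Big|\le C\varepsilon,\tag{3.7}$$

*and for a suitable $r$ of order $\varepsilon^{-1/3}$ the right side of (3.6) is at most $\exp(-c\varepsilon^{-1/3})\Phi(n)$.*

*Proof:* Apply Theorem 3.1 with $\theta+L/n$ in place of $\theta$, noting that $e^{-L}\le\Phi(n)$. Then take $r=2$ and $r=\lfloor(eC\varepsilon)^{-1/3}\rfloor$ respectively. Q.E.D.

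The term $\log(1/\Phi(n))$ in $L$ is needed. For the event that one window of probability $\theta$ is empty, $\log(1/\Phi(n))=n\theta$, while $\log(\varphi(n)/\Phi(n))\sim-n\theta^2/2$ as $\theta\to0$.

The logarithm of the number of windows is needed as well. Define

$$\rho(n,p,\theta)=\sup\Big|P\Big(\sum_{i\le n}\xi_i\in R\Big)-P\Big(\sum_{i\le\nu(n)}\xi_i\in R\Big)\Big|.$$

The supremum is over all closed, possibly unbounded, rectangles $R\subset\mathbf R^p$, and over all laws on $\mathbf R^p$ under which each single coordinate is nonzero with probability at most $\theta$.

**Theorem 3.2:** *Exact order. For $n\ge2$ and all $p$ and $\theta$,*

$$\rho(n,p,\theta)\le C\Big(\theta\log(2np)+\frac{\log^2(2np)}n\Big).\tag{3.8}$$

*If $p\ge n\ge2$ and $(\log p)/n\le\theta\le c/\log p$, then*

$$c\,\theta\log p\le\rho(n,p,\theta)\le C\,\theta\log p.\tag{3.9}$$

*Proof:* The event that the sum is not in $R$ is a union of events (2.2), with $\Pi\le2p$. Apply Theorem 3.1 with $r=2$, $L=\log(2np)$, and $\theta+L/n$ in place of $\theta$. This gives (3.8), which is trivial when the smallness condition fails. The upper bound in (3.9) follows.

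For the lower bound put $\ell=\log p$ and $s=n\theta/2\ge\ell/2$. The conditions imply $\ell^2\le cn$, so $n$ and $p$ may be assumed large. Let $t=\lceil s+(s\ell)^{1/2}/10\rceil$. Write $\beta_m(k)$ for the binomial $(m,\theta)$ probabilities, and $\tau_m=\sum_{k>t}\beta_m(k)$.

Consider $m$ in the interval $I=\{m:|m-n/2|\le n^{1/2}\}$. There $|(m+1)\theta-s|\le3(s\theta)^{1/2}$, which is negligible compared with $(s\ell)^{1/2}$. The ratios

$$\frac{\beta_m(k+1)}{\beta_m(k)}=1-\frac{k+1-(m+1)\theta}{(k+1)(1-\theta)}$$

are at most $1-c(\ell/s)^{1/2}$ for $k\ge t$. They are at least $\exp(-\frac12(\ell/s)^{1/2})$ for $k\le t+(s/\ell)^{1/2}$. The largest binomial probability is at least $cs^{-1/2}$, and the mode lies within $(s\ell)^{1/2}/5$ of $t$. With $\asymp$ denoting equality up to absolute factors, it follows that

$$\tau_m\asymp(s/\ell)^{1/2}\beta_m(t),\qquad \tau_m\ge c\,\ell^{-1/2}p^{-1/10}\ge p^{-1/2}.$$

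Also $\tau_m\le1/2$, since $t$ is not below the median.

Because $\tau_{m+1}=\tau_m+\theta\beta_m(t)$, we have $\tau_{m+1}/\tau_m-1\asymp(\theta\ell/n)^{1/2}$. Hence all the $\tau_m$, $m\in I$, are of the same order. Choose an integer $q\le p/2$ with $q\tau_m\asymp1$ on $I$. The function $v(m)=(1-\tau_m)^q$ is nonincreasing for all $m\ge0$, and

$$v(m)-v(m+1)\ge c(\theta\ell/n)^{1/2},\qquad m,\,m+1\in I.\tag{3.10}$$

Take two disjoint blocks of $q$ coordinates. An observation chooses one block by a fair coin. Its coordinates in that block are independent Bernoulli$(\theta)$ variables, and all its other coordinates vanish. Let $A_1$ and $A_2$ be the events that all coordinate sums in the first block, respectively the second, are at most $t$.

In the Poisson model $A_1$ and $A_2$ are independent. For sample size $n$, let $N$ and $N'$ be independent binomial $(n,1/2)$ variables. Then

$$P(A_1\cap A_2)-P(A_1)P(A_2)=\tfrac12E\big[(v(N)-v(N'))(v(n-N)-v(n-N'))\big].$$

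The product inside the expectation is never positive. With probability at least $c$, both $N$ and $N'$ lie in $I$ and differ by at least $n^{1/2}/2$. By (3.10) the right side is therefore at most $-c\theta\ell$. The left side is at most $3\rho(n,p,\theta)$ in absolute value. Q.E.D.

Identical distribution is essential in (3.8). Let $1/\theta$ be an integer, and let the $i$-th observation be uniform on its own set of $1/\theta$ points. No point is ever hit twice. In the Poisson model with the same mean measure, some point is hit twice with probability tending to 1 as $n\theta\to\infty$.

## 4. Local fluctuations and regression estimation

Let $\xi_i=(X_i,Y_i)$ have an arbitrary law on $\mathbf R^d\times\mathbf R$. Let $R_t$, $t\in T$, be countably many rectangles with $P(X_1\in R_t)\le\theta$. For a sample of any size, and given numbers $u_t$, consider the statistics

$$\sum_iY_i1_{R_t}(X_i),\qquad \frac{\sum_iY_i1_{R_t}(X_i)}{\sum_i1_{R_t}(X_i)},\qquad \frac{\sum_i(Y_i-u_t)1_{R_t}(X_i)}{\big(\sum_i(Y_i-u_t)^21_{R_t}(X_i)\big)^{1/2}}.\tag{4.1}$$

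These are the increment of the compound process, the moving window estimator of the regression function, and its self-normalized deviation from $u_t$.

For each $t$ and each of the three statistics prescribe a closed interval, possibly unbounded. For the third statistic the interval must contain 0 in its interior. Let $B$ be the event that some statistic leaves its interval, where a ratio $0/0$ does not count as leaving. The rectangles and intervals may depend on $n$, but they are held fixed when the arguments of $\varphi$ and $\Phi$ vary.

**Theorem 4.1:** *For this event $B$ and all $n\ge2$,*

$$|\varphi(n)-\Phi(n)|\le C\Big(\theta d\log n+\frac{(d\log n)^2}{n}\Big).\tag{4.2}$$

*If $\Phi(n)>0$, Corollary 3.1 applies with $L=10d\log n+\log(1/\Phi(n))$.*

*Proof:* We write each upward crossing as a countable union of events (2.2). Downward crossings are treated in the same way after a change of sign.

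For the first statistic take $\psi(x,y)=y1_{R_t}(x)$. The second statistic exceeds $h$ exactly when $\sum_i(Y_i-h)1_{R_t}(X_i)>0$. The third exceeds $h>0$ exactly when, for some rational $a>0$,

$$\sum_i\big(a(Y_i-u_t)-\tfrac12a^2(Y_i-u_t)^2\big)1_{R_t}(X_i)>\tfrac12h^2,$$

as is seen by maximizing the left side over $a$.

All sign sets have the form $R_t\times J$, where $J$ is an interval or the complement of one. Hence (2.3) holds, and

$$n\Pi(n)\le2n(n+1)^{2d+2}\le n^{10d}.$$

This proves the last assertion. The bound (4.2) follows from Theorem 3.1 with $r=2$, as (3.8) did. Q.E.D.

Suppose that $E|Y_1|<\infty$. Let $U_n^*\{R_t\}$ and $Z_n^*\{R_t\}$ be the first statistic in (4.1) for sample sizes $n$ and $\nu(n)$ respectively, both centred at $nEY_11_{R_t}(X_1)$ and divided by $n^{1/2}$. These are the processes of Einmahl and Ruymgaart (1986). For arbitrary positive weights $q_t$ and $x>0$, (3.7) becomes

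$$P\Big(\sup_t\frac{|U_n^*\{R_t\}|}{q_t}>x\Big)=\big(1+O(\varepsilon)\big)\,P\Big(\sup_t\frac{|Z_n^*\{R_t\}|}{q_t}>x\Big),\tag{4.3}$$

provided that the Poisson probability is positive and $\varepsilon\le c$. For small rectangles, their one-sided comparison with factor 2 thus becomes an asymptotic equality, and the rectangles need not lie in a common small region.

Finally, let $X_1$ have a bounded density, and let the $R_t$ be cubes of volume $n^{-\delta}$ with $0<\delta<1$. Consider any nonrandom simultaneous band for the regression estimator on $T$ whose exit probability in the Poisson model is at least a fixed negative power of $n$. Its exit probability for sample size $n$ is the Poisson one times $1+O(n^{-\delta}\log n)$. Finitely many terms of (3.1) reduce the relative error below any prescribed power of $1/n$. This holds without moment conditions on $Y_1$ and without smoothness of the regression function.

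## REFERENCES

Boucheron, S., Bousquet, O. and Lugosi, G. (2005): Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323–375.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026): Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Einmahl, J. H. J. and Ruymgaart, F. H. (1986): Some properties of weighted compound multivariate empirical processes. *Sankhyā, Ser. A*, **48**, 393–403.

Giné, E., Mason, D. M. and Zaitsev, A. Yu. (2003): The $L_1$-norm density estimator process. *Ann. Probability*, **31**, 719–768.

Götze, F. and Zaitsev, A. Yu. (2021): Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.

Jacquet, P. and Szpankowski, W. (1998): Analytical depoissonization and its applications. *Theoret. Comput. Sci.*, **201**, 1–62.

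Kane, D. M. (2014): The average sensitivity of an intersection of half spaces. *Res. Math. Sci.*, **1**, Article 13.

Last, G. and Penrose, M. (2017): *Lectures on the Poisson Process*. Cambridge University Press.

Nazarov, F. (2003): On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., **1807**, 169–187.

O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2018): Fooling polytopes. arXiv:1808.04035.

Presman, E. L. (1973): On a multidimensional version of the Kolmogorov uniform limit theorem. *Theory Probab. Appl.*, **18**, 378–384.

Prokhorov, Yu. V. (1953): Asymptotic behavior of the binomial distribution. *Uspekhi Mat. Nauk*, **8**(3), 135–142.

Ruymgaart, F. H. and Wellner, J. A. (1984): Some properties of weighted multivariate empirical processes. *Statistics and Decisions*, **2**, 199–223.

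Zaitsev, A. Yu. (1984): On the accuracy of approximation of distributions of sums of independent random variables, which are nonzero with a small probability, by means of accompanying laws. *Theory Probab. Appl.*, **28**, 657–669.
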